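# Regularized Contextual Bandits Are as Hard as Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic contextual bandits in which a convex penalty keeps the policy near a baseline. We replace the usual smoothness model by an arbitrary convex class of policies, and show that the Hellinger entropy of this class governs the regret. Consider the Kullback–Leibler penalty with weight $\lambda$, and a convex class of candidates for the optimal policy. The minimax regret after $T$ rounds is then $\lambda$ times Le Cam's rate for estimating a density of the class from $\lambda^2T$ observations. This holds class by class, up to factors polylogarithmic in the horizon, the number of arms and the density ratio to the baseline. No eluder dimension or coverage coefficient appears. For general convex penalties and arbitrary losses we give an entropy bound that is attained, for every class, by some penalty, and that improves under a margin condition. The main tool is a new design theorem for convex classes.

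## 1 INTRODUCTION AND RELATED WORK

In a contextual bandit problem, an agent repeatedly sees a context, chooses one of $K$ arms and observes the loss of that arm alone. The agent has to estimate, as a statistician would. It also has to explore, since the data it needs may come from arms that it has no other reason to play. Regret bounds are therefore usually the product of an estimation term and an exploration term. The latter may be the number of arms (Auer et al., 2002; Dudík et al., 2011) or the eluder dimension (Russo and Van Roy, 2013).

Fontaine et al. (2019) added to the loss a convex penalty that ties the policy to a trusted baseline. For $\beta$-Hölder mean losses on $[0,1]^d$ they obtained the rate $T^{-2\beta/(2\beta+d)}$ of nonparametric regression, which is faster than the worst-case unregularized rate (Perchet and Rigollet, 2013). They run the method of Berthet and Perchet (2017) on each cell of a partition. The exploration term is hidden in their constant, which blows up when the optimal policy approaches the boundary of the simplex. For the entropy with weight $\lambda$ it is exponential in $1/\lambda$. This leaves open whether regularized bandits really are estimation problems, once constants are counted and beyond Hölder models.

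Later work on the Kullback–Leibler (KL) penalty retains an exploration term. Without contexts, the cumulative regret is of order $K/\lambda$ up to logarithms (Ji et al., 2026). For a finite class $\mathcal R$ of mean losses, it is at most $\lambda^{-1}\log|\mathcal R|$ times an eluder dimension (Zhao et al., 2025) or times $e^{2/\lambda}$ (Wang et al., 2026). When only the optimal policy is modelled, a coverability coefficient appears (Xie et al., 2024).

For unregularized policy classes, Eldowa et al. (2024) replace $K$ by a $\chi^2$-capacity. Cesa-Bianchi et al. (2017) and Foster and Krishnamurthy (2018) study chaining with partial feedback against an adversary, and Girard et al. (2025) study fast best-in-class rates. Gaussian widths, optimized over designs, give upper bounds for linear bandits and semi-bandits (Katz-Samuels et al., 2020; Wagenmaker et al., 2021).

Our main contribution is to show that, for a convex class of policies, the exploration term can be removed altogether, provided entropy is measured in Hellinger distance.

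- For the KL penalty we determine the minimax regret of every convex class of candidate optimal policies (Theorems 2 and 5). It is $\lambda\varepsilon^2$, where $\varepsilon$ solves Le Cam's equation $H(\varepsilon)=\lambda^2T\varepsilon^2$ and $H$ is the Hellinger entropy. One bandit round is thus worth about $\lambda^2$ demonstrations of the optimal policy.
- For any convex penalty, with no model for the losses, we bound the regret by a Huberized Hellinger entropy (Theorem 1). For every class, some penalty attains this bound (Theorem 4).
- The same algorithm adapts to a margin condition (Theorem 3). For the KL penalty and a convex class of dimension $D$, this gives the rate $D/(\lambda T)$ whatever the losses.

All upper bounds rest on one design theorem (Proposition 1). Its proof couples several Gaussian testing problems and uses hypercontractivity (Nelson, 1973). The surrounding tools are classical: policy elimination (Dudík et al., 2011), logarithmic designs (Kiefer and Wolfowitz, 1960), localization (Koltchinskii, 2006), and the entropy theory of Le Cam (1973), Birgé (1983) and Yang and Barron (1999). Cutting functions into layers, and splitting chains into $L^1$ and $L^2$ parts, are borrowed from the study of Bernoulli processes (Talagrand, 2014).

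As in Fontaine et al. (2019), the law of the contexts is known. Our results are statistical, and we make no claim of computational efficiency.

Section 2 sets up the problem and Section 3 gives the algorithm. Upper bounds are in Sections 4 and 5, and lower bounds in Section 6. Proofs are in the appendices.

## 2 PROBLEM SETTING AND DEFINITIONS

### 2.1 Problem Description

Let $K,T\ge2$ and $\ell=\log(1+KT)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

Contexts have a known law on an arbitrary space $\mathcal X$. We put $\mathcal Z=\mathcal X\times[K]$ and write $\int f=\mathbb E\sum_kf(X,k)$, so that $\int1=K$. A *policy* is a measurable function $p:\mathcal Z\to[0,1]$ with $\sum_kp(x,k)=1$ for all $x$.

At round $t$ the agent chooses a policy $p_t$. Nature draws a context $X_t$ and a loss vector in $[0,1]^K$ from a fixed law, independently of the past. An arm $k_t$ is drawn from $p_t(X_t,\cdot)$. The agent observes $Z_t=(X_t,k_t)$ and the loss $Y_t$ of this arm. Its conditional mean $\mu(Z_t)$ is unknown.

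The agent is given a nonempty convex class $\mathcal P$ of policies and a convex penalty $\Phi:\mathcal P\to\mathbb R$. It wants to minimize
$$L(p)=\int\mu p+\Phi(p).$$
We assume that $L$ has a minimizer $p^\star$ on $\mathcal P$, and write $\mathcal P(s)=\{p\in\mathcal P:L(p)\le L(p^\star)+s\}$.

**Definition 1.** With $\bar p_T=\frac1T\sum_tp_t$, the two regrets are
$$R(T)=\frac1T\sum_{t=1}^T\mathbb EL(p_t)-L(p^\star),\qquad \bar R(T)=\mathbb EL(\bar p_T)-L(p^\star).$$

The second is the counterpart, without bins, of the occupation-measure regret of Fontaine et al. (2019). Convexity gives $\bar R\le R$. Our upper bounds concern $R$ and use only policies of $\mathcal P$. Our lower bounds concern $\bar R$ and allow any policy.

### 2.2 Examples of Regularizations

The main example is the KL divergence to a baseline policy $q>0$,
$$\Phi(p)=\lambda\,\mathrm{KL}(p\|q)=\lambda\int p\log(p/q).$$
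The minimizer of $L$ over all policies is then the *Gibbs policy* $p_\mu\propto qe^{-\mu/\lambda}$, and
$$L(p)-L(p_\mu)=\lambda\,\mathrm{KL}(p\|p_\mu).\tag{1}$$

The weight $\lambda$ may also depend on the context, and KL may be replaced by $\int(p-q)^2$. A penalty need not be smooth or act context by context. A norm of the derivatives of $p$ is allowed, as is $\Phi=0$.

### 2.3 Entropy of a Class of Policies

Let $M(U,d,\tau)$ be the largest size of a subset of $U$ whose distinct elements satisfy $d>\tau$. The Hellinger distance is given by $h^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. It satisfies $h^2\le\mathrm{KL}$ and $h^2\le\int|p-p'|$.

**Definition 2.** The entropy and the Le Cam radius of $\mathcal P$ are
$$H(\epsilon)=\log M(\mathcal P,h,\epsilon),\qquad\varepsilon_n=\inf\{\epsilon>0:H(\epsilon)\le n\epsilon^2\}.$$

The number $\varepsilon_n^2$ is the classical entropy rate for estimating $p\in\mathcal P$ from $n$ pairs $(X,k)$ generated by $p$.

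General losses call for a family of divergences that passes from $h^2$ to $L^1$, as the Huber loss does. For $a,b\ge0$ and $\gamma>0$, let
$$\delta_\gamma(a,b)=\frac{(a-b)^2}{|a-b|+(a+b)/\gamma},\qquad D_\gamma(u,v)=\int\delta_\gamma(u,v),$$
with $0/0=0$. Up to a factor 2, $\delta_\gamma(a,b)$ equals $\min\{|a-b|,\gamma(\sqrt a-\sqrt b)^2\}$.

**Definition 3.** For a class $U$ of nonnegative functions and real numbers $n,\Gamma>0$,
$$\mathcal C_n^\Gamma(U)=\inf\{\tau>0:\log M(U,D_\gamma,\tau)\le n\gamma\tau\ \text{ for all }\gamma\le\Gamma\},$$
and $\mathcal C_n(U)=\sup_\Gamma\mathcal C_n^\Gamma(U)$.

These quantities involve only pairwise distances within the class. Lemma 1 shows that
$$\mathcal C_n(U)^2\le\frac2n\sup_{\epsilon>0}\epsilon^2\log M(U,h,\epsilon).\tag{2}$$

## 3 ALGORITHM

### 3.1 Idea of the Algorithm

We maintain a convex set of plausible policies and play one of them, the *design* $\pi$, in order to evaluate all the others. The difficulty is that a policy $p$ can be much larger than $\pi$. Where $p\approx m\pi$, playing $\pi$ for $n$ rounds is worth only $n/m$ rounds of $p$.

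We therefore cut policies into layers. Let $\mathcal M$ be the set of powers of two in $[1,4KT]$, so that $|\mathcal M|\lesssim\ell$. For $m\in\mathcal M$ put
$$\phi_m^\pi(p)=\min\{\max\{p+\pi,\,m\pi\},\,2m\pi\}.$$
Wherever $\pi>1/(3KT)$ we have
$$p=\sum_{m\in\mathcal M}\big(\phi^\pi_m(p)-m\pi\big).\tag{3}$$

The key result says that, for a well-chosen design, the layer that is $m$ times undersampled is also $m$ times simpler.

**Proposition 1 (Design).** *Let $\mathcal Q$ be a convex class of policies and $V\subset\mathcal Q$ a finite nonempty set. Let $1\le n\le T$, $0<\Gamma\le T$ and $\tau\in[1/T,1/8]$, with $\mathcal C_n^\Gamma(\mathcal Q)<\tau$. There are $\pi\in\mathcal Q$ and $\mathcal Z_0\subset\mathcal Z$ such that:*

1. *$\pi>1/(3KT)$ on $\mathcal Z_0$, and $\int_{\mathcal Z\setminus\mathcal Z_0}p\le2/T$ for all $p\in V$;*
2. *for all $m\in\mathcal M$, the layers restricted to $\mathcal Z_0$ satisfy $\mathcal C^\Gamma_{n/(2m)}\big(\phi_m^\pi(V)\big)\le C_1\ell^4\tau$, where $C_1$ is universal.*

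Convexity cannot be dropped. The $K$ constant deterministic policies have entropy $\log K$, yet finding the best of them takes order $K$ rounds. A convex class also contains their mixtures, and the entropy of the mixtures accounts for the exploration.

### 3.2 Estimation Error and Elimination

Chaining within each layer gives an estimator. We allow losses in $[-2,2]$, so that a known function can be added to them.

**Proposition 2.** *Let $\mathcal Q$ be a nonempty convex class, $n\le T$ a positive integer, $0<\Gamma\le T$ and $\tau\ge1/T$, with $\mathcal C_n^\Gamma(\mathcal Q)<\tau$. There are a design $\pi\in\mathcal Q$ and an estimator $\hat I$, computed from $n$ rounds of $\pi$, with the following property. For any losses in $[-2,2]$, with probability at least $1-T^{-2}$,*
$$\sup_{p,p'\in\mathcal Q}\Big|\hat I(p)-\hat I(p')-\int\mu(p-p')\Big|\le C_2\ell^6\tau+\frac{\sigma^2}\Gamma .$$
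*Here $C_2\ge16$ is universal, $\sigma^2=\sup_{p\in\mathcal Q}\int p\nu^2\le16$, and $\nu(x,k)=\mu(x,k)-\sum_j\pi(x,j)\mu(x,j)$.*

Put $\Lambda=8C_2\ell^6$ and $s_r=2^{1-r}$.

**Algorithm 1** (parameter $\Gamma\le T$; by default $\Gamma=T$)

Start from $\mathcal P_0=\{p\in\mathcal P:\Phi(p)\le\inf\Phi+1\}$. For $r=0,1,\dots$:

1. Let $n_r$ be the least positive integer with $\mathcal C^\Gamma_{n_r}(\mathcal P_r)<s_r/\Lambda$, or $\infty$ if there is none.
2. If $s_r<\Lambda/T$, or if fewer than $n_r$ rounds remain, play any element of $\mathcal P_r$ until the end.
3. Otherwise apply Proposition 2 to $\mathcal P_r$ with $\tau=s_r/\Lambda$. Play its design for $n_r$ rounds and set $\hat L=\hat I+\Phi$.
4. Let $\mathcal P_{r+1}$ be the convex hull of $\{p\in\mathcal P_r:\hat L(p)\le\inf_{\mathcal P_r}\hat L+s_r/4\}$.

## 4 CONVERGENCE RATES

### 4.1 Slow Rates

Our first bound assumes nothing about the mean losses.

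**Theorem 1 (Slow rates).** *For every convex class, every convex penalty and every $\mu$, Algorithm 1 with its default parameter satisfies*
$$R(T)\lesssim\ell^7\big(\mathcal C_T(\mathcal P)+1/T\big).$$

Suppose that $\mathcal P$ has affine dimension at most $D$. A volume argument in $L^1$ gives
$$H(\epsilon)\le D\log(1+4/\epsilon^2),\tag{4}$$
so $\mathcal C_T\le\sqrt{8D/T}$ by (2).

Suppose instead that the $L^1$ packing entropy of $\mathcal P$ is at most $A\epsilon^{-b}$. The inequality $D_\gamma(p,p')\le\min(1,\gamma)\int|p-p'|$ gives $\mathcal C_T\le\sqrt{2A/T}$ if $b\le1$, and $\mathcal C_T\le(A/T)^{1/(1+b)}$ if $b\ge1$.

### 4.2 Fast Rates

We turn to the KL penalty. Like Fontaine et al. (2019), we now compete with the best of all policies. Their smoothness assumption is replaced by the following one.

**Assumption 1.** $\Phi=\lambda\,\mathrm{KL}(\cdot\|q)$, the Gibbs policy $p_\mu$ belongs to $\mathcal P$, and $|\log(p/q)|\le B$ for all $p\in\mathcal P$, where $1\le B\le1/\lambda$.

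Every Gibbs policy satisfies $|\log(p_\mu/q)|\le1/\lambda$. For $\lambda\le1$, the last condition can thus always be met with $B=1/\lambda$, by intersecting $\mathcal P$ with a convex band. If the density ratios are polynomial in $KT$, then $B$ is of order $\ell$. The assumption leaves $\mu$ free up to an arbitrary function of the context.

We run Algorithm 1 with $\Gamma=\min(T,1280B^2\lambda)$ and one change. In step 3 we add $\lambda\log(\pi/q)(Z_t)$ to each observed loss, and subtract the known quantity $\lambda\int p\log(\pi/q)$ from $\hat I(p)$.

**Theorem 2 (Fast rates).** *Under Assumption 1, this algorithm satisfies*
$$R(T)\lesssim B^2\ell^{13}\,\lambda\,\varepsilon^2_{\lambda^2T}+\ell^6/T .$$

The entropy may behave in any way. If $H(\epsilon)\lesssim\epsilon^{-d/\beta}$, the rate is $\lambda(\lambda^2T)^{-2\beta/(2\beta+d)}$, which has the exponent of nonparametric estimation. The density ratio to the baseline enters only through its logarithm $B$.

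## 5 CONVERGENCE RATES UNDER A MARGIN CONDITION

### 5.1 Margin Condition

We return to arbitrary losses, and ask only that nearly optimal policies be close to $p^\star$.

**Assumption 2.** There are $\alpha\in[0,1]$ and $C_m>0$ such that $h^2(p,p^\star)\le C_ms^\alpha$ for all $s>0$ and $p\in\mathcal P(s)$.

The penalty alone can guarantee this. If $p\in\mathcal P(s)$, comparing $p^\star$ with the midpoint gives
$$\Phi(p)+\Phi(p^\star)-2\Phi\Big(\frac{p+p^\star}2\Big)\le s.$$

For the KL penalty with weight $\lambda(x)\ge0$, the left side is at least $\frac12\int\lambda(\sqrt p-\sqrt{p^\star})^2$. A constant weight therefore gives $\alpha=1$ and $C_m=2/\lambda$. If $\mathbb P(\lambda(X)<t)\le Ct^a$ for all $t>0$, then $h^2\le2s/t+2Ct^a$, which gives $\alpha=a/(1+a)$ and $C_m=2+2C$.

For the penalty $\lambda\int(p-q)^2$, the left side is $\frac\lambda2\int(p-p^\star)^2$. This gives $\alpha=1/2$ and $C_m=\sqrt{2K/\lambda}$.

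### 5.2 Intermediate Rates

**Theorem 3 (Intermediate rates).** *Suppose that $H\le\bar H$, where $\bar H$ is nonincreasing and $\epsilon^2\bar H(\epsilon)$ is nondecreasing. Under Assumption 2, Algorithm 1 with its default parameter satisfies*
$$R(T)\lesssim\ell^{13}\inf_{s>0}\Big\{s+\frac{C_ms^{\alpha-1}}T\,\bar H\big(\sqrt{C_ms^\alpha}\big)\Big\}+\frac{\ell^6}T .$$

The algorithm uses neither $\alpha$ nor $C_m$. For such entropy bounds, the KL rate $\inf_\epsilon\{\lambda\epsilon^2+\bar H(\epsilon)/(\lambda T)\}$ holds without Assumption 1. Table 1 combines our bounds with (4).

*Table 1: Regret for a Convex Class of Dimension $D$ and Arbitrary Losses, up to Logarithms and an Additive $1/T$*

| Penalty | $R(T)$ |
|---|---|
| any convex penalty | $(D/T)^{1/2}$ |
| KL, with $\mathbb P(\lambda(X)<t)\lesssim t^a$ | $(D/T)^{(1+a)/(2+a)}$ |
| squared distance | $(K/\lambda)^{1/3}(D/T)^{2/3}$ |
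| KL, constant $\lambda$ | $D/(\lambda T)$ |

## 6 LOWER BOUNDS

Theorem 1 is sharp for each class and each law of the contexts.

**Theorem 4.** *Suppose that $\mathcal C_T(\mathcal P)>1/T$. There is a penalty $\Phi(p)=\mathbb E\rho(p(X,\cdot),X)$, with $\rho$ smooth and convex in its first argument and minimized at a baseline in $\mathcal P$, with the following property. Every algorithm satisfies*
$$\bar R(T)\gtrsim\mathcal C_T(\mathcal P)/\ell$$
*for some Bernoulli losses whose optimal policy, among all policies, lies in $\mathcal P$.*

Hence $\mathcal C_T(\mathcal P)$ is, up to logarithms, the minimax regret of a convex class under its hardest penalty. A given penalty can be easier. For the KL penalty, the matching bound is the following.

**Theorem 5.** *Let $\Phi=\lambda\,\mathrm{KL}(\cdot\|q)$. Let $\mathcal P$ be convex, with $|\log(p/q)|\le B$ on $\mathcal P$ and $1\le B\le1/(4\lambda)$. Suppose that $\lambda\varepsilon^2_{\lambda^2T}\ge1/T$. Every algorithm satisfies*
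$$\bar R(T)\gtrsim\frac{\lambda\,\varepsilon^2_{\lambda^2T}}{B^2\ell^3}$$
*for some Bernoulli losses with $p_\mu\in\mathcal P$.*

The condition $\lambda B\le1/4$ ensures that each element of $\mathcal P$ is the Gibbs policy of some bounded loss. Under these conditions, Theorems 2 and 5 match up to powers of $B$ and $\ell$, for both notions of regret.

## 7 CONCLUSION

Over a convex class of policies, the regret of a regularized contextual bandit is controlled by the Hellinger geometry of the class, with no separate charge for exploration. For the KL penalty, the minimax regret is that of density estimation with $\lambda^2T$ observations, multiplied by $\lambda$. We have not optimized the logarithmic factors. Efficient implementations and unknown context distributions are not treated here.

## A PRELIMINARY LEMMAS

Put $\eta=1/(KT)$, so that $\ell=\log(1+1/\eta)>1$. We use two classical facts in the following form.

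**Fano's inequality.** Let $2\le|S|<\infty$, and suppose that $\mathrm{KL}(P_u\|P_0)<0.4\log|S|$ for all $u\in S$. Under the uniform prior, every randomized estimator of $u$ errs with probability greater than $1/10$. Otherwise the mutual information would be at least $0.9\log|S|-0.33\ge0.4\log|S|$.

**Hypercontractivity** (Nelson, 1973). Let $\xi,\zeta$ be independent standard Gaussian vectors and $\xi'=\varrho\xi+\sqrt{1-\varrho^2}\,\zeta$. For $k\ge1$,
$$\|\mathbb E[f(\xi')\mid\xi]\|_k\le\|f(\xi')\|_{1+\varrho^2(k-1)}.$$

We write $\omega(a,b)=|a-b|+(a+b)/\gamma$, and drop the index of $\delta_\gamma$ when it is clear.

**Lemma 1.** *Let $a,b,c\ge0$ and $s\ge1$.*

(a) *$\delta_\gamma(a,b)\le\min(1,\gamma)|a-b|$, $\ \delta_\gamma(a,b)\le2\gamma(\sqrt a-\sqrt b)^2$, and $\delta_\gamma\le\delta_{s\gamma}\le s\delta_\gamma$.*

(b) *$\delta(a,b)$ does not increase when the interval between $a$ and $b$ shrinks, and $\delta(a,c)\le3\delta(a,b)+3\delta(b,c)$.*

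(c) *$|a-b|\le\delta(a,b)+\sqrt{(a+b)\delta(a,b)/\gamma}$.*

(d) *$\mathcal C_n^\Gamma\le\mathcal C^\Gamma_{n/s^2}\le s\,\mathcal C_n^\Gamma$, and (2) holds.*

*Proof.* Part (a) follows from the definition, $|a-b|\le a+b$ and $(\sqrt a+\sqrt b)^2\le2(a+b)$.

For $a<b$ we have $\delta(a,b)=(b-a)/\big(1+\frac{b+a}{\gamma(b-a)}\big)$, which gives the monotonicity in (b). It then suffices to prove the inequality in (b) for $a<b<c$. In that case $\omega(a,b)\le\omega(a,c)$, $\omega(b,c)\le2\omega(a,c)$ and $(c-a)^2\le3(b-a)^2+\frac32(c-b)^2$.

For (c), solve the quadratic equation $|a-b|^2=\delta\,|a-b|+\delta\,(a+b)/\gamma$.

For (d), part (a) gives $M(U,D_\gamma,s\tau)\le M(U,D_{\gamma/s},\tau)$ and $M(U,D_\gamma,\tau)\le M(U,h,\sqrt{\tau/(2\gamma)})$. Insert these in Definition 3. ∎

In the next two lemmas, $U$ is a nonempty class of bounded nonnegative functions on a subset of $\mathcal Z$, with $|u-u'|\le1$ for all $u,u'\in U$.

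**Lemma 2 (Chaining).** *Let $\pi>0$, $A\ge1$ and $n,\Gamma\le T$. Suppose that $u\le A\pi$ for all $u\in U$, and that $\mathcal C^\Gamma_{n/A}(U)<\tau\le1$. There are $J\lesssim\ell$, $u_0\in U$, numbers $d_l\ge2^{l-2}$ and sets $\mathcal F_l$ with $\log|\mathcal F_l|\le2d_l$, such that each $u\in U$ has a decomposition*
$$u=u_0+\sum_{l=1}^Jf_l+\psi+(u-u_J),\qquad f_l\in\mathcal F_l,\quad u_J\in U.$$
*Here $|\psi|\le J$, $\int|\psi|\le27J\tau$ and $D_\Gamma(u,u_J)\le\tau$. Every $f\in\mathcal F_l$ satisfies*
$$|f|/\pi\le n\tau/d_l,\qquad\int f^2/\pi\le27n\tau^2/d_l .$$

*Proof.* Let $J\ge0$ be the least integer with $2^{-J}n\Gamma\tau/A\le1/2$. Put $\gamma_l=2^{l-J}\Gamma$ and $d_l=n\gamma_l\tau/A$. Minimality of $J$ gives $d_l\ge2^{l-2}$ for $1\le l\le J$.

A maximal $(D_{\gamma_l},\tau)$-packing has at most $e^{d_l}$ elements, hence a single element for $l=0$. It contains some $u_l$ with $D_{\gamma_l}(u,u_l)\le\tau$. By Lemma 1, $D_{\gamma_l}(u_l,u_{l-1})\le9\tau$.

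Let $f_l$ equal $u_l-u_{l-1}$ where $|u_l-u_{l-1}|\le A\pi/\gamma_l$, and zero elsewhere. On the first set $\omega\le3A\pi/\gamma_l$, which gives the bounds on $f_l$. On the second set $\omega\le3|u_l-u_{l-1}|$, so the discarded part has $L^1$ norm at most $27\tau$. Let $\psi$ be the sum of the discarded parts. ∎

**Lemma 3 (Testing problem).** *Suppose that $1/T\le\tau<\mathcal C^\Gamma_n(U)$. There are $\gamma\le\Gamma$, $c\in U$ and a finite $S\subset U$ such that*
$$\log|S|>n\gamma\tau/2,\qquad D_\gamma(u,c)\le2\tau,\qquad D_\gamma(u,u')>\tau\qquad(u\ne u'\in S).$$
*There is also a function $g(z,a)$, increasing and continuously differentiable in $a\ge0$, with $g(z,c(z))=0$ and the following properties. Write $g_u(z)=g(z,u(z))$ and $G(b,a)=\int_a^b(g(z,y)-g(z,a))\,dy$. For all $u\in S$ and all bounded functions $b\ge0$, we have $|g_u|\le1/100$ and*
$$\int b\,g_u^2\le\frac{\gamma}{500}\big(2\tau+D_\gamma(b,c)\big),\tag{5}$$
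$$D_\gamma(b,u)\le C_0\ell\int G(b,u)+\frac\tau{12},\tag{6}$$
*where $C_0$ is universal.*

*Proof.* The inequality $\log M(U,D_\gamma,\tau)\le n\gamma\tau$ fails for some $\gamma\le\Gamma$. It holds for $\gamma\le\tau/K$, because then $D_\gamma\le\tau$ on $U$. By halving, we find $\gamma$ such that it fails at $\gamma$ and holds at $\gamma/2$.

Take a finite $(D_\gamma,\tau)$-packing with more than $e^{n\gamma\tau}$ elements. Assign each element to a point within $D_{\gamma/2}$-divergence $\tau$ in a maximal $(D_{\gamma/2},\tau)$-packing. The most popular point is $c$, and $S$ consists of the elements assigned to it.

Let $\theta=\gamma/(1+\gamma)$. We work at a fixed $z$, and use
$$|a-c|/\theta\le\omega(a,c)= 2\min(a,c)/\gamma+|a-c|/\theta .$$
Define
$$f(a)=\int_c^a\frac{dy}{\omega(y,c)+\eta/\theta},\qquad g=\frac f{100\ell}.$$
If $|a-c|\le1$, then $|f(a)|\le\theta\log(1+1/\eta)=\theta\ell$. This bounds $|g_u|$.

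*Proof of (5).* Let $0<|a-c|\le1$. We claim that $|f(a)|\le3\ell|a-c|/\omega(a,c)$. If $|a-c|/\theta\ge c/\gamma$, then $\omega(a,c)\le3|a-c|/\theta$, and we use $|f|\le\theta\ell$. Otherwise $\omega(a,c)\le3c/\gamma$, and we use $|f(a)|\le\gamma|a-c|/c$.

Since $c\le\gamma\omega(a,c)$, the claim gives $bf(a)^2\le18\ell^2\gamma\delta(a,c)$ when $b\le2c$. When $b>2c$ we have $\delta(b,c)\ge\theta b/6$, so $bf(a)^2\le6\ell^2\gamma\delta(b,c)$. Integration gives (5).

*Proof of (6).* Let $\Omega=\max\{\omega(a,c),\omega(b,c)\}+\eta/\theta$. The function $\omega(\cdot,c)$ is convex, so $f'\ge1/\Omega$ between $a$ and $b$. Hence $(a-b)^2/\Omega\le200\ell\,G(b,a)$. We claim that, for $A\ge4$,
$$\delta(a,b)\le A\frac{(a-b)^2}\Omega+\frac{16}A\big(\delta(a,c)+\delta(b,c)+\eta\big).\tag{7}$$

This is clear if $\omega(a,b)\ge\Omega/A$. Otherwise $\delta(a,b)\le\theta^2\omega(a,b)\le\theta^2\Omega/A$. By symmetry, suppose that the maximum in $\Omega$ is $\omega(a,c)$. Then
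$$\Omega\le2a/\gamma+(|a-c|+\eta)/\theta\le\Omega/2+(|a-c|+\eta)/\theta,$$
because $a/\gamma\le\omega(a,b)$. Thus $\theta\Omega\le4\max(|a-c|,\eta)$. If this maximum is $\eta$, then $\theta^2\Omega\le4\eta$. If not, $\theta^2\Omega\le16(a-c)^2/\Omega\le16\delta(a,c)$. This proves (7).

Insert $\delta(b,c)\le3\delta(a,b)+3\delta(a,c)$ in (7). For $A\ge96$, rearranging gives
$$\delta(a,b)\le400A\ell\,G(b,a)+\frac{128}A\big(\delta(a,c)+\eta\big).$$
Take $a=u(z)$ and $A=4608$, and integrate, using $\int\eta\le1/T\le\tau$. ∎

**Lemma 4.** *Let $B\ge1$. If the policies $u,c$ satisfy $|\log(u/c)|\le2B$, then for every policy $p$,*
$$\int p\log^2(u/c)\le32B^2h^2(u,c)+8B^2h^2(p,c).$$

*Proof.* Apply $|e^t-1|\ge|t|/(1+|t|)$ to $t=\frac12\log(u/c)$. This gives $c\log^2(u/c)\le16B^2(\sqrt u-\sqrt c)^2$. Conclude with $p\le2c+2(\sqrt p-\sqrt c)^2$. ∎

## B PROOFS OF THE DESIGN AND ESTIMATION BOUNDS

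### Proof of Proposition 1

If every design had a complex layer, we would obtain a hard testing problem for each design. We will average $m$ weakly correlated copies of such a problem. The average is a random element of $\mathcal Q$ that correlates with Gaussian noise more strongly than the entropy of $\mathcal Q$ allows.

**Step 1: A floor.** Let $p_0$ maximize $\int\log(p+\eta)$ over $\operatorname{conv}V$. First-order optimality gives $\int p/(p_0+\eta)\le K$ for $p\in V$. Put $\mathcal Z_0=\{p_0>\eta\}$. Then $\int_{\mathcal Z\setminus\mathcal Z_0}p\le2K\eta=2/T$.

Every element of $\mathcal D=\frac13p_0+\frac23\operatorname{conv}V\subset\mathcal Q$ exceeds $\eta/3$ on $\mathcal Z_0$, and so satisfies the first conclusion. From now on, functions are restricted to $\mathcal Z_0$.

Put $\epsilon=C_1\ell^4\tau$. Suppose, for a contradiction, that each $\pi'\in\mathcal D$ has a layer $m$ with $\mathcal C^\Gamma_{n/(2m)}(\phi_m^{\pi'}(V))>\epsilon$.

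**Step 2: A fixed point.** The set $\mathcal D$ is convex, compact and finite-dimensional. Cover it by finitely many open sup-norm balls of radius $\eta/6$, with centers $\pi_i\in\mathcal D$. Let $m_i$ be an offending layer for $\pi_i$, and write $\phi_i=\phi^{\pi_i}_{m_i}$.

Apply Lemma 3 to $\phi_i(V)$, with $n/(2m_i)$ and $\epsilon$, and choose preimages in $V$. We obtain $\gamma_i\le\Gamma$, $c_i\in V$, $S_i\subset V$ and functions $g^i_p$ for $p\in S_i$. The value $g_p^i(z)$ is a nondecreasing function of $p(z)$, and it vanishes where $\phi_i(p)=\phi_i(c_i)$. Since $\phi_i(p)\ge m_i\pi_i$, (5) gives
$$m_i\int\pi_i(g_p^i)^2\le\frac{\gamma_i\epsilon}{125},\qquad\text{while}\qquad\log|S_i|>\frac{n\gamma_i\epsilon}{4m_i}.\tag{8}$$
Since $G(b,a)\le(g(b)-g(a))(b-a)$, (6) gives, for $p\ne p'$ in $S_i$,
$$\int(g^i_p-g^i_{p'})\big(\phi_i(p)-\phi_i(p')\big)\gtrsim\epsilon/\ell.\tag{9}$$

Let $\alpha_i(\pi)\propto(\eta/6-\|\pi-\pi_i\|_\infty)_+$ be normalized to sum to one, and let $\bar p_i$ be the mean of $S_i$. By Brouwer's theorem there is $\pi\in\mathcal D$ with
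$$\pi=\frac13\Big(p_0+\sum_i\alpha_i(\pi)(c_i+\bar p_i)\Big).\tag{10}$$
Keep only the indices with $\alpha_i=\alpha_i(\pi)>0$. They satisfy $\frac23\pi\le\pi_i\le\frac32\pi$.

Choose $m$ such that $\sum_{i:m_i=m}\alpha_i\ge1/|\mathcal M|$. For the indices with $m_i\ne m$, replace all $g^i_p$ by zero. By (8), every $i$ and $p\in S_i$ now satisfy
$$m\int\pi(g^i_p)^2\le\Gamma\epsilon/80,\qquad n\int\pi(g_p^i)^2\le\tfrac1{20}\log|S_i|.\tag{11}$$

Finally, let $U=\{\min(p,50\pi):p\in\mathcal Q\}$. Lemma 1(b) and (d) give $\mathcal C^\Gamma_{n/50}(U)<8\tau$. Fix the decompositions of Lemma 2 for $U$, with $A=50$ and accuracy $8\tau$.

**Step 3: A Gaussian experiment.** Put $y^i_p=\sqrt{n\pi}\,g^i_p$. Take a finite-dimensional subspace of $L^2(\mathcal Z_0)$ that contains all $y_p^i$, the function $u_0/\sqrt\pi$, and all $f/\sqrt\pi$ with $f\in\bigcup_l\mathcal F_l$. Gaussian vectors below are standard on this subspace.

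A *replica* with Gaussian noise $\xi'$ is generated as follows.

1. Draw $I$ with law $(\alpha_i)$ and $w$ uniformly in $S_I$, independently of $\xi'$.
2. Observe $O=y^I_w+\xi'$.
3. Draw $v\in S_I$ from the posterior law of $w$, namely
$$\mathbb P(v=p\mid I,O)\propto\exp\big(\langle O,y^I_p\rangle-\|y_p^I\|^2/2\big).$$

The pairs $(I,v)$ and $(I,w)$ have the same law. By (10),
$$\mathbb E[v+c_I]\le3\pi\quad\text{pointwise}.\tag{12}$$

Write $\bar g=\mathbb E[g^I_v\mid I,O]$ and $\kappa(z)=\operatorname{Cov}\big(g^I_v(z),\phi_I(v)(z)\mid I,O\big)$. Two nondecreasing functions of the same real variable have nonnegative covariance, so $0\le\kappa\le1$. Given $(I,O)$, the variables $v$ and $w$ are independent with the same law. Therefore
$$\kappa=\tfrac12\,\mathbb E\big[(g^I_v-g^I_w)(\phi_I(v)-\phi_I(w))\mid I,O\big].$$
The law of $y^i_p+\xi'$ has divergence $\|y^i_p\|^2/2$ from that of $\xi'$. By (11) and Fano's inequality, $\mathbb P(v\ne w\mid I)>1/10$. With (9) and the choice of $m$, this gives
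$$\mathbb E\int\kappa\gtrsim\epsilon/\ell^2.\tag{13}$$

**Step 4: Correlated replicas.** Let $\varrho=1/(2\ell)$, and let $\xi,\zeta^1,\dots,\zeta^m$ be independent Gaussian vectors. Generate $m$ replicas with noises $\xi^j=\varrho\xi+\sqrt{1-\varrho^2}\,\zeta^j$, all other draws being independent. Given $\xi$, the replicas are independent and identically distributed. Define
$$F=\min\Big(\frac1m\sum_jv^j,\ 50\pi\Big),\qquad W=\sum_j\big(g^{I^j}_{v^j}-\bar g^j\big).$$
Since $\mathcal Q$ is convex, $F\in U$.

Let $\chi\in[0,1]$ be a function of one replica, with $\mathbb E\chi\le a$ and $a\ge\eta$. Apply hypercontractivity to $\mathbb E[\chi\mid\xi^j]$ with $k=4\ell$. It gives $\|\mathbb E[\chi\mid\xi]\|_{4\ell}\le a^{1/(1+1/\ell)}\le ea$. Hence
$$\mathbb P\big(\mathbb E[\chi\mid\xi]>e^2a\big)\le e^{-4\ell}.\tag{14}$$
We now bound $\mathbb E\int WF$ from below and from above.

**Step 5: The lower bound.** Fix $z$ and put $\Sigma=\sum_{j\ge2}v^j(z)$. By symmetry,
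$$\mathbb E[W(z)F(z)]=\mathbb E\big[(g^{I^1}_{v^1}-\bar g^1)(z)\,\min(v^1(z)+\Sigma,\,50m\pi(z))\big].$$
Condition on everything except $v^1$. The right side becomes the expectation of a posterior covariance of two nondecreasing functions of $v^1(z)$. This covariance is nonnegative.

The map $a\mapsto\phi_{I^1}(a)$ is 1-Lipschitz and is constant for $a\ge3m\pi$, whenever $m_{I^1}=m$. So if $\Sigma\le47m\pi$, the map
$$a\mapsto\min(a+\Sigma,50m\pi)-\phi_{I^1}(a)$$
is nondecreasing, and the covariance is at least $\kappa^1(z)$. When $m_{I^1}\ne m$ we have $\kappa^1=0$. Therefore
$$\mathbb E[W(z)F(z)]\ge\mathbb E\big[\kappa^1(z)\,\mathbf 1\{\Sigma\le47m\pi(z)\}\big].$$

By (12) and (14), $\mathbb E[\Sigma\mid\xi]\le3e^2m\pi\le23m\pi$ outside an event of probability $e^{-4\ell}$. Given $\xi$, the variables $\Sigma$ and $\kappa^1$ are independent. Markov's inequality then gives $\mathbb E[W(z)F(z)]\ge\frac12(\mathbb E\kappa(z)-e^{-4\ell})$. Since $Ke^{-4\ell}\le1/T\le\tau$, (13) yields
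$$\mathbb E\int WF+\tau\gtrsim\epsilon/\ell^2.\tag{15}$$

**Step 6: The size of $W$.** The terms of $W$ are centered and independent given $\xi$. By (11),
$$\mathbb E\int\pi W^2\le\Gamma\epsilon/80.\tag{16}$$

If $g^I_v(z)\ne0$, then $\max(v,c_I)+\pi_I>m\pi_I$ at $z$, and so $v+c_I+\frac32\pi>\frac23m\pi$. By (12), this has probability at most $7/m$, and $7/m\ge\eta$. By (14), the conditional variance of $W(z)$ given $\xi$ is at most $7e^2$, outside an event of probability $e^{-4\ell}$. Bernstein's inequality gives
$$\mathbb P(|W(z)|>30\ell)\le3e^{-4\ell}.\tag{17}$$
We also always have $|W|\le m\le4KT$.

**Step 7: The upper bound.** Decompose $F=F'+\psi+(F-F_J)$ as in Lemma 2, where $F'=u_0+\sum_lf_l$ is a function of $(v^1,\dots,v^m)$.

Condition on all $(I^j,w^j,\zeta^j)$. The probability of drawing $(p^1,\dots,p^m)$ is a smooth function of $\xi$. The gradient of its logarithm is $\varrho\sqrt{n\pi}\sum_j(g^{I^j}_{p^j}-\bar g^j)$. Gaussian integration by parts therefore gives
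$$\mathbb E\big\langle\xi,F'/\sqrt{n\pi}\big\rangle=\varrho\,\mathbb E\int WF'.$$
On the left, the fixed function $u_0$ contributes zero. By the Gaussian maximal inequality, level $l$ contributes at most
$$\sqrt{2\log|\mathcal F_l|}\,\max_{f\in\mathcal F_l}\big\|f/\sqrt{n\pi}\big\|\lesssim\tau.$$
Hence $\mathbb E\int WF'\lesssim\ell^2\tau$.

Next, put $\psi'=|\psi|+\delta_\Gamma(F,F_J)$. By Lemma 1(c),
$$|F-F'|\le\psi'+\sqrt{100\pi\,\delta_\Gamma(F,F_J)/\Gamma}.$$
We have $\int\psi'\lesssim\ell\tau$ and $\psi'\lesssim\ell$. By (17),
$$\mathbb E\int|W|\psi'\lesssim\ell^2\tau+K\cdot KT\cdot\ell e^{-4\ell}\lesssim\ell^2\tau.$$
By Cauchy–Schwarz and (16), the square-root term contributes at most $\sqrt{10\epsilon\tau}$.

With (15), we obtain $\epsilon/\ell^2\lesssim\ell^2\tau+\sqrt{\epsilon\tau}$. This reads $C_1\lesssim1+\sqrt{C_1}$, with an implied constant that does not depend on $C_1$. It is false for a large enough universal $C_1\ge4$. ∎

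### Proof of Proposition 2

Put $\epsilon=2C_1\ell^4\tau$. If $\epsilon>1$, any design and $\hat I=0$ will do. Otherwise, let $V$ be a maximal $(D_\Gamma,\tau)$-packing of $\mathcal Q$, which is finite. Take $\pi$ and $\mathcal Z_0$ from Proposition 1.

For two policies, $\int\mu(p-p')=\int\nu(p-p')$. So it suffices to estimate $\int\nu p$ up to a constant that does not depend on $p$. For $f$ supported in $\mathcal Z_0$, let
$$\hat\nu(f)=\frac1n\sum_{t=1}^nY_t\Big(\frac{f(Z_t)}{\pi(Z_t)}-\sum_kf(X_t,k)\Big).$$
Its mean is $\int\nu f$. The bracket is $f/\pi$ minus its conditional mean given the context. Each summand thus has second moment at most $4\int f^2/\pi$, and absolute value at most $4\sup|f|/\pi$.

Apply Lemma 2 to each class $\phi_m^\pi(V)$, with $A=2m$ and accuracy $\epsilon$. For $p\in V$, let $\hat I(p)$ be the sum of $\hat\nu(f_l)$ over all layers and all levels of their decompositions.

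Use Bernstein's inequality with exponent $2d_l+C\ell$, for a large universal $C$, and a union bound. With probability at least $1-T^{-2}$, all layers, levels and $f\in\mathcal F_l$ satisfy
$$\Big|\hat\nu(f)-\int\nu f\Big|\lesssim\epsilon\,(1+\ell/d_l).$$
These errors sum to $O(\ell^2\epsilon)$.

By (3), the other terms of $\int\nu p$ are as follows. The functions $u_0-m\pi$ give a constant. Since $|\nu|\le4$, the functions $\psi$ and the complement of $\mathcal Z_0$ give $O(\ell^2\epsilon)$.

In each layer there remains a term $\int\nu(\phi^\pi_m(p)-\phi^\pi_m(p'))$, where $p'\in V$ and the two layers are within $D_\Gamma$-divergence $\epsilon$. Where they differ, their sum is at most $4m\pi\le4(p+p'+\pi)$. By Lemma 1(c) and Cauchy–Schwarz, this term is at most $4\epsilon+\sqrt{12\epsilon\sigma^2/\Gamma}$ in absolute value.

For a general $p\in\mathcal Q$, use the estimate of a point of $V$ within $D_\Gamma$-divergence $\tau$. The same argument bounds the extra error by $4\tau+\sqrt{2\tau\sigma^2/\Gamma}$.

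The total error is $O(\ell^2\epsilon+\ell\sqrt{\epsilon\sigma^2/\Gamma})$. By the arithmetic–geometric mean inequality, this is at most $C_2\ell^6\tau+\sigma^2/\Gamma$. Finally, we may round $\hat I$ to multiples of $\tau$ by enlarging $C_2$. The estimator then has finitely many possible outcomes, so Algorithm 1 raises no measurability issue. ∎

## C PROOFS OF CONVERGENCE RATES

Let $N(s)$ be the least positive integer $n$ with $\mathcal C^\Gamma_n(\mathcal P(s))<s/\Lambda$, or $\infty$ if there is none.

**Lemma 5.** *Suppose that $\sigma^2/\Gamma\le s_r/8$ in step 3 whenever $\mathcal P_r\subset\mathcal P(s_r)$. This is automatic for $\Gamma=T$. Then, for every $s_*>0$,*
$$R(T)\lesssim s_*+\frac\Lambda T+\frac\ell T\sup_{s_*\le s\le2}s\min\{T,N(s)\},$$
*where an empty supremum is zero.*

*Proof.* If $\Gamma=T$, then $\sigma^2/\Gamma\le16/T\le16s_r/\Lambda\le s_r/8$ in step 3.

Since $0\le\int\mu p\le1$, we have $p^\star\in\mathcal P_0\subset\mathcal P(2)$. Suppose that $p^\star\in\mathcal P_r\subset\mathcal P(s_r)$. With conditional probability at least $1-T^{-2}$, $\hat L$ estimates all differences of $L$ on $\mathcal P_r$ within $s_r/4$. Then $p^\star$ survives, and all survivors lie in the convex set $\mathcal P(s_r/2)$. So $p^\star\in\mathcal P_{r+1}\subset\mathcal P(s_{r+1})$.

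This induction fails with probability at most $1/T$, and the regret of a round never exceeds 2. When it succeeds, stage $r$ lasts at most $\min\{T,N(s_r)\}$ rounds, unless $s_r<\Lambda/T$. Each of its rounds costs at most $s_r$. There are $O(\ell)$ stages with $s_r\ge\max(s_*,\Lambda/T)$, and every later round costs at most $s_*+\Lambda/T$. ∎

*Proof of Theorem 1.* If $N(s)=1$, then $s\min\{T,N(s)\}\le2$. Otherwise put $n=\min\{T,N(s)-1\}$. By Lemma 1(d),
$$s\le\Lambda\,\mathcal C_n(\mathcal P)\le\Lambda\sqrt{T/n}\;\mathcal C_T(\mathcal P).$$
Hence $s\min\{T,N(s)\}\le2sn\le2\Lambda T\,\mathcal C_T(\mathcal P)$. Apply Lemma 5 with $s_*=1/T$. ∎

*Proof of Theorem 2.* Here $p^\star=p_\mu$. By (1), $h^2(p,p^\star)\le s/\lambda$ on $\mathcal P(s)$.

The modified losses lie in $[-2,2]$. Their mean is $\lambda\log(\pi/p^\star)$ plus a function of the context, and this function cancels in $\nu$. If $\mathcal P_r\subset\mathcal P(s_r)$, Jensen's inequality and Lemma 4 give, for $p\in\mathcal P_r$,
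$$\int p\nu^2\le2\lambda^2\int(p+\pi)\log^2(\pi/p^\star)\le160B^2\lambda s_r .$$
So the hypothesis of Lemma 5 holds for our choice of $\Gamma$.

To bound $N(s)$, put $\tau=s/(2\Lambda)$. On $\mathcal P(s)$ we have $D_\gamma\le2\gamma h^2\le8\gamma s/\lambda$. For $\gamma\le\lambda/(16\Lambda)$, a $(D_\gamma,\tau)$-packing therefore has a single element. For the other values $\gamma\le\Gamma$,
$$\log M(\mathcal P(s),D_\gamma,\tau)\le H\Big(\sqrt{\frac s{4\Lambda\Gamma}}\Big),\qquad n\gamma\tau\ge\frac{n\lambda s}{32\Lambda^2}.$$

Fix $\epsilon>\varepsilon_{\lambda^2T}$ and put $s_*=4\Lambda\Gamma\epsilon^2\lesssim\Lambda B^2\lambda\epsilon^2$. For $s_*\le s\le2$ we obtain
$$sN(s)\le2+32\Lambda^2H(\epsilon)/\lambda\le2+32\Lambda^2T\lambda\epsilon^2.$$
Apply Lemma 5 and let $\epsilon$ decrease to $\varepsilon_{\lambda^2T}$. ∎

*Proof of Theorem 3.* Put $a=\sqrt{C_ms^\alpha}$. The set $\mathcal P(s)$ has Hellinger diameter at most $2a$. By (2) and the two monotonicity assumptions, $\mathcal C_n(\mathcal P(s))^2\le8a^2\bar H(a)/n$. For $s\le2$ it follows that
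$$sN(s)\le2+8\Lambda^2C_ms^{\alpha-1}\bar H\big(\sqrt{C_ms^\alpha}\big).$$
The right side is nonincreasing in $s$, so Lemma 5 concludes the proof. ∎

## D PROOFS OF LOWER BOUNDS

Write $\mathrm{kl}$ for the divergence between two Bernoulli laws, so that $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$. Let $P_\mu$ be the law of the whole interaction for Bernoulli losses with mean $\mu$. The chain rule gives
$$\mathrm{KL}(P_\mu\|P_{\mu'})=T\,\mathbb E_\mu\int\bar p_T\,\mathrm{kl}(\mu,\mu').\tag{18}$$
In both proofs, a small regret confines $\bar p_T$, which by (18) limits the information that the agent collects.

*Proof of Theorem 4.* Let $\tau=\max\{1/T,\mathcal C_T(\mathcal P)/2\}$. Apply Lemma 3 to $\mathcal P$, with $n=T$ and a large enough $\Gamma$. Define
$$\Phi(p)=\int G(p,c),\qquad\mu_u=\tfrac12-g_u\quad(u\in S).$$
This penalty has the required form and is minimized at $c$. Under $\mu_u$, every policy satisfies $L(p)-L(u)=\int G(p,u)\ge0$, so $u$ is optimal.

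Suppose that $\bar R(T)\le\tau/(120C_0\ell)$ for every $u\in S$. By (6) and Markov's inequality, $D_\gamma(\bar p_T,u)\le\tau/6$ with probability at least $9/10$. By Lemma 1(b), at most one element of $S$ is this close to $\bar p_T$. So $u$ can be recovered with error probability at most $1/10$.

Inequality (6) also gives $\mathbb ED_\gamma(\bar p_T,u)\le\tau/6$, and hence $\mathbb ED_\gamma(\bar p_T,c)\le7\tau$. By (18) and (5),
$$\mathrm{KL}(P_{\mu_u}\|P_{1/2})\le4T\,\mathbb E\int\bar p_Tg_u^2\le\frac{36}{500}T\gamma\tau<0.15\log|S|.$$
This contradicts Fano's inequality. ∎

For Theorem 5 we need a packing that lies in a small ball. Convexity provides one, although the Hellinger distance does not scale like a norm.

**Lemma 6.** *Let $\mathcal P$ be convex and $0<\epsilon\le1$. Put*
$$H_a=\sup_{c\in\mathcal P}\log M\big(\{p\in\mathcal P:h(p,c)\le a\epsilon\},h,\epsilon\big).$$
*Then $H(\epsilon)\lesssim\log^3(e/\epsilon)\,H_{32}$.*

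*Proof.* Let $a\ge4$, $b=2a^{3/4}$, $t=2/\sqrt a$ and $A=2\sqrt a$. Take $p,p'\in\mathcal P$ within distance $a\epsilon$ of $c$, with $h(p,p')>b\epsilon$. Put $p_t=c+t(p-c)\in\mathcal P$, and define $p'_t$ likewise. By convexity of $h^2$, we have $h(p_t,c)\le\sqrt t\,a\epsilon\le b\epsilon$.

Where $\max(p,p')<c/A$, we have $(\sqrt p-\sqrt{p'})^2\le c/A\le4(\sqrt p-\sqrt c)^2/A$. This set contributes at most $4a^2\epsilon^2/A=b^2\epsilon^2/2$ to $h^2(p,p')$. Elsewhere $(\sqrt{p_t}+\sqrt{p'_t})^2\le4A(\sqrt p+\sqrt{p'})^2$. Therefore
$$h^2(p_t,p_t')=\int\frac{t^2(p-p')^2}{(\sqrt{p_t}+\sqrt{p'_t})^2}>\frac{t^2}{4A}\cdot\frac{b^2\epsilon^2}2=\epsilon^2.$$

So a $b\epsilon$-packing of the ball of radius $a\epsilon$ has at most $e^{H_b}$ points. A maximal one covers this ball by balls of radius $b\epsilon$, which gives $H_a\le2H_b$.

Each such step multiplies $\log(a/16)$ by $3/4$. Start from $a=\sqrt2/\epsilon$, where $H_a=H(\epsilon)$, and stop when $a\le32$. The result follows because $2<(4/3)^3$. ∎

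*Proof of Theorem 5.* Write $\varepsilon=\varepsilon_{\lambda^2T}\le\sqrt2$, and put $\epsilon=\varepsilon/(CB\ell^{3/2})$ for a large universal $C$. The hypotheses give $\varepsilon^{-2}\le T$ and $B\le T$, so $\log(e/\epsilon)\lesssim\ell\log C$. Also, $H(\epsilon)\ge H(\varepsilon/2)>\lambda^2T\varepsilon^2/4$.

By Lemma 6 there are $c\in\mathcal P$ and a finite $\epsilon$-packing $S\subset\mathcal P$, within distance $32\epsilon$ of $c$, such that
$$\log|S|\gtrsim\frac{C^2}{\log^3C}\,B^2\lambda^2T\epsilon^2.\tag{19}$$
For $u\in S\cup\{c\}$, let $\mu_u=\frac12-\lambda\log(u/q)\in[\frac14,\frac34]$. The Gibbs policy of $\mu_u$ is $u$.

Suppose that $\bar R(T)\le\lambda\epsilon^2/40$ for every $u\in S$. By (1), $\mathbb Eh^2(\bar p_T,u)\le\epsilon^2/40$. The element of $S$ nearest to $\bar p_T$ is then $u$ with probability at least $9/10$. Moreover $\mathbb Eh^2(\bar p_T,c)\lesssim\epsilon^2$. By (18) and Lemma 4,
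$$\mathrm{KL}(P_{\mu_u}\|P_{\mu_c})\le6\lambda^2T\,\mathbb E\int\bar p_T\log^2(u/c)\lesssim B^2\lambda^2T\epsilon^2 .$$
For $C$ large, (19) makes this smaller than $0.4\log|S|$, which contradicts Fano's inequality. Hence $\bar R(T)>\lambda\epsilon^2/40$ for some $u\in S$. ∎
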